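# SHARP THRESHOLDS FOR THE UNIFORM CONSISTENCY OF NEAREST NEIGHBOR DENSITY ESTIMATES WITH A GAUSSIAN REFERENCE MEASURE

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* 62G07, 60F15, 60G15.

*Key Words and Phrases.* Nearest neighbor density estimate, uniform consistency, Gaussian measure, functional data, lower bounds.

**Summary.** Devroye and Wagner proved that the $k$-nearest neighbor estimate of a uniformly continuous density on $\mathbb R^d$ is strongly uniformly consistent when $k/n\to0$ and $k/\log n\to\infty$. We determine how much of this survives for continuous densities with respect to a nondegenerate Gaussian measure on an infinite-dimensional separable Hilbert space. Let $k/n\to 0$. If the covariance eigenvalues are of order $j^{-a}$, $a>1$, the critical number of neighbors is $(\log n)^2$, whatever the value of $a$. Uniform consistency holds on all compact sets if and only if $\liminf k/(\log n)^2>0$. It holds on all bounded sets if and only if the density is weakly sequentially continuous and $k/(\log n)^2\to\infty$. A sequence $k$ works on compact sets for all such Gaussian measures, with arbitrary eigenvalues, if and only if $\liminf \log k/\log n>0$. For Wiener measure with the supremum norm, no sequence works on all compact sets.

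## Introduction.

Let $H$ be a real, separable, infinite-dimensional Hilbert space. Let $\gamma$ be a centered Gaussian measure on $H$ whose covariance is injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. We observe independent random elements $X_1,\dots,X_n$ having density $f$ with respect to $\gamma$. By a sphere we mean a closed ball. Writing $V_k(x)$ for the $\gamma$-measure of the sphere about $x$ which just reaches the $k$-th nearest observation, we study

$$f_n(x)=\frac{k}{nV_k(x)},\qquad k=k(n)\ge 1,\quad k/n\to0 . \tag{1}$$

The question is when

$$\sup_{x\in E}|f_n(x)-f(x)|\to0 . \tag{2}$$

For Lebesgue measure on $\mathbb R^d$, the estimate (1) is due to Loftsgaarden and Quesenberry (1965). Moore and Henrichon (1969) introduced the condition $k/\log n\to\infty$ for uniform convergence in probability on the line. Devroye and Wagner (1977) showed that it gives (2) w.p.1 with $E=\mathbb R^d$, for every $d$ and every uniformly continuous $f$. Their condition does not involve $d$, which suggests that it might hold up in infinite dimensions. Their proof, however, counts the subsets of the sample cut out by spheres. Later finite sample bounds of this kind, such as those of Dasgupta and Kpotufe (2014), need $k$ to be at least of order $d\log n$.

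Densities on function spaces were estimated by kernel methods in Dabo-Niang (2004). The closest uniform results known to us concern regression: Ferraty, Laksaci, Tadj and Vieu (2010) for kernels, and Kudraszow and Vieu (2013) and Bouka (2026) for nearest neighbors. They give sufficient conditions in terms of the covering numbers of $E$ in the underlying metric. Kudraszow and Vieu, for instance, ask that $k/\log n$ exceed the entropy of $E$ at scale $(\log n)/n$. For the norm of $H$, such a condition excludes the unit ball and many compact sets, and it requires a power of $n$ even for Sobolev ellipsoids. We obtain necessary and sufficient conditions, with no entropy assumption.

One cannot take $E=H$, since $\sup_H f_n=\infty$ w.p.1 (see the end of the proof). We therefore consider bounded sets and compact sets. Call $f$ *weakly continuous* if $f(x^i)\to f(x)$ whenever a sequence $x^i$ converges weakly to $x$. Any continuous function of $Tx$, with $T$ a compact operator, has this property.

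**Theorem 1.** *Assume (1). Let $j^a\lambda_j$ be bounded away from $0$ and $\infty$ for some $a>1$, and let $f$ be any continuous density.*

*(a) The convergence (2) holds w.p.1 for every bounded $E$ if and only if $f$ is weakly continuous and $k/(\log n)^2\to\infty$.*

*(b) The convergence (2) holds w.p.1 for every compact $E$ if and only if $\liminf k/(\log n)^2>0$.*

*The same conditions are necessary for convergence in probability. If the condition in (b) fails, then (2) fails in probability on a set consisting of one convergent sequence and its limit.*

Wiener measure and the Brownian bridge on $L^2[0,1]$ are covered, with $a=2$. Although the threshold does not depend on $a$, it does not serve for all Gaussian measures.

**Theorem 2.** *Assume (1). If $\liminf\log k/\log n>0$, then for every $\gamma$, (2) holds w.p.1 when $E$ is compact and $f$ is continuous, and also when $E$ is bounded and $f$ is weakly continuous. If $\liminf\log k/\log n=0$, there is a $\gamma$ such that, for every continuous density $f$, (2) fails in probability on some compact set.*

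Nor can the Hilbert norm be replaced by an arbitrary one.

**Theorem 3.** *Replace $H$ by the space of continuous functions on $[0,1]$ vanishing at $0$, with the supremum norm. Let $\gamma$ be Wiener measure and $f\equiv1$. For every sequence $k$ as in (1) there is a compact $E$ with $\sup_E f_n\to\infty$ w.p.1.*

Theorems 1 and 2 come from a sufficient condition and a necessary condition, (A) and (B) below, which apply to arbitrary eigenvalues. We do not claim that these two conditions meet for every individual $\gamma$.

As in Devroye and Wagner (1977), the sufficiency proof compares empirical and true masses of spheres of measure about $k/n$. In place of their counting argument we use an inequality of Hargé (2004) and a bound on the width of a localized ellipsoid that is familiar from kernel learning (Mendelson (2002)). For necessity, we move the center of a sphere so that it captures the observations lying just outside it while its measure hardly changes.

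Failures of the Glivenko–Cantelli theorem for spheres in Banach spaces go back to Topsøe, Dudley and Hoffmann-Jørgensen (1976). The behavior of Brownian paths near time $0$, which drives Theorem 3, was used for a related purpose by Kuelbs, Kurtz and Zinn (2013).

## Proof.

Put $p=k/n$ and $L=\log(1/p)$. Let $\mu$ be the law of $X_1$, let $\mu_n$ be the empirical measure, and let $Y$ have law $\gamma$. Coordinates $y_j$ refer to the eigenbasis of the covariance. Define

$$|z|_*^2=\sum_j\lambda_jz_j^2,\qquad \Lambda(u)=\sum_j\log(1+u\lambda_j),\qquad D(u)=\sum_j\min(1,u\lambda_j),$$

and note that $D\le2\Lambda$. Let $G_x(s)=P\{\|Y-x\|^2\le s\}$, $G=G_0$ and $g=G'$. Define $s_p$ and $\tau=\tau(n)$ by

$$G(s_p)=p,\qquad \tau=g(s_p)/p .$$

Since $\gamma$ has full support, $s_p\to0$. Throughout, $n$ is large and $C$ denotes constants independent of $n$. Call $(E,f)$ *admissible* if $E$ is compact and $f$ is continuous, or if $E$ is bounded and $f$ is weakly continuous. We shall prove the following two assertions.

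**(A)** *Let $(E,f)$ be admissible. Suppose that for each $\alpha>0$ there is a $\rho>0$ such that $E$ is a finite union of sets of diameter at most $\rho$, and $\Lambda(\rho^2\tau^2/\alpha)\le\alpha k$ for all large $n$. Then (2) holds w.p.1.*

**(B)** *Let $f$ be continuous. Suppose that, along a subsequence, $D_n=D(\rho_n^2\tau^2)$ satisfies $D_n/L\to\infty$ and $k=O(D_n)$. If $\rho_n\to0$, then (2) fails in probability on a convergent sequence together with its limit. If $\rho_n=1$ and $f$ is weakly continuous, then (2) fails in probability on a bounded set.*

We first estimate $\tau$ and deduce Theorems 1 and 2.

*Small spheres.* Gaussian measures are log-concave (Borell (1974)). Hence $\log G_x(r^2)$ is concave and nondecreasing in $r>0$, and so $\log G_x(s)$ is concave in $s$. Its tangent at $s_p$, for $x=0$, gives

$$G(s)\le p\,e^{\tau(s-s_p)}\quad\text{for all } s. \tag{3}$$

This holds for every $p\in(0,1)$.

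On $s>0$, the density of $Y_1^2+Y_2^2$ is a constant multiple of

$$\int_0^{2\pi}\exp\Big\{-s\Big(\frac{\cos^2t}{2\lambda_1}+\frac{\sin^2t}{2\lambda_2}\Big)\Big\}dt .$$

Its product with $e^{s/(2\lambda_2)}$ is therefore nondecreasing on $\mathbb R$. Convolution with the atomless law of $\sum_{j>2}Y_j^2$ preserves this property, and shows that $g$ is bounded and continuous, and positive on $(0,\infty)$. Thus $g(s)\le2g(s')$ for $s\le s'\le\lambda_2$. Since $g/G$ is nonincreasing, treating $s\le s_p$ and $s\ge s_p$ separately yields

$$g(s)\le\tau(G(s)+2p)\ \text{ for all }s,\qquad g(s)\ge\tfrac12\tau\min(G(s),p)\ \text{ for } s\le\lambda_2 . \tag{4}$$

A noncentral chi-square variable is distributed as a central one plus an independent nonnegative variable, namely a Poisson mixture of chi-squares. Applying this to each coordinate, $\|Y-x\|^2$ is distributed as $\|Y\|^2+\zeta_x$, with $\zeta_x\ge0$ independent of $Y$ and of mean $\|x\|^2$. So $G_x(s)=\mathbf E\,G(s-\zeta_x)$, and the first inequality in (4) passes to every center:

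$$G_x'\le\tau(G_x+2p),\qquad G_x(s+t)+2p\le e^{\tau t}(G_x(s)+2p)\quad(t\ge0). \tag{5}$$

In particular, boundaries of spheres are $\gamma$-null.

Next consider

$$M(\beta)=\mathbf E e^{-\beta\|Y\|^2}=e^{-\Lambda(2\beta)/2}=\beta\int_0^\infty e^{-\beta s}G(s)\,ds .$$

By (3), $M(2\tau)\le2p$. Using (3) below $s_p$ and $G\le1$ above it gives $M(\tau/2)\le2e^{-\tau s_p/2}$. Also $M(\tau/4)\ge pe^{-\tau s_p/4}$, so $M(\tau/2)/M(\tau/4)^2\le2/p^2$. Taking logarithms,

$$\Lambda(4\tau)\ge L,\qquad \sum_j\psi(\tau\lambda_j)\le5L,\qquad\text{where }\psi(u)=\log\frac{(1+u/2)^2}{1+u}. \tag{6}$$

On $u>0$ the function $\psi$ is positive, increasing and at least $\log(u/4)$. The first inequality in (6) shows that $\tau\to\infty$. The second shows that

$$\#\{j:\tau\lambda_j>\eta\}\le5L/\psi(\eta)\quad(\eta>0). \tag{7}$$

*Deduction of Theorem 1.* Here $\Lambda(u)$, $D(u)$ and $\#\{j:u\lambda_j>1\}$ are all of exact order $u^{1/a}$ as $u\to\infty$. By (6) and (7), $\tau^{1/a}$ is of exact order $L$. Consequently, whenever $\rho\tau\to\infty$,

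$$\Lambda(\rho^2\tau^2)\asymp D(\rho^2\tau^2)\asymp\rho^{2/a}L^2, \tag{8}$$

with constants independent of $\rho$. Since $L\le\log n$, (A) gives both sufficiency statements. In (a) we take any $\rho$ exceeding the diameter of $E$. In (b) compactness lets us take $\rho$ as small as required.

If $k=O((\log n)^2)$ along a subsequence, then $L\sim\log n$ there, and (B) applies with $\rho_n=1$ to any weakly continuous $f$. If $k=o((\log n)^2)$ along a subsequence, define $\rho_n$ by $\rho_n^{2/a}L^2=\max(k,L^{3/2})$. Then $\rho_n\to0$, and (B) applies by (8).

It remains to see that weak continuity is necessary in (a). We have

$$V_k(x)=\gamma\{y:\|y\|^2-2\langle x,y\rangle\le c(x)\},$$

where $c(x)$ is the $k$-th smallest of the numbers $\|X_i\|^2-2\langle x,X_i\rangle$. Along a weakly convergent sequence of centers, the indicators of these sets converge off the boundary of the limiting sphere. So $V_k$ is weakly continuous, and so is $f_n$ as a map into $[0,\infty]$. If (2) holds in probability on a sphere, it holds w.p.1 along a subsequence, and $f$ is weakly continuous on that sphere as a uniform limit. Weakly convergent sequences are bounded, so this suffices.

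We note in passing that for $\lambda_j\asymp e^{-cj}$, (6) gives $\Lambda(\tau^2)\le C(\log\tau)^2\le CL$. By (A), the condition $k/\log n\to\infty$ is then still sufficient for admissible pairs.

*Deduction of Theorem 2.* By (6), $N\log(\tau\lambda_N/4)\le5L$ for each fixed $N$, so $\log\tau=o(L)$. Hence $\Lambda(C\tau^2)\le C\tau^2\sum_j\lambda_j\le n^{o(1)}$, and (A) gives the first statement.

Now let $k=n^{o(1)}$ along a subsequence. We start with $\lambda_1=1$ and append, at stage $i=1,2,\dots$, a finite block of equal eigenvalues with sum $2^{-i}$. Suppose $N$ eigenvalues have been chosen before stage $i$, and put $h=n^{-1/N}/3$. Then $P\{\sum_{j\le N}Y_j^2\le h\}\ge cn^{-1/2}$, with $c>0$ depending only on those eigenvalues. So we can choose $n=n_i>n_{i-1}$ in the subsequence with

$$P\Big\{\sum_{j\le N}Y_j^2\le h\Big\}\ge8p,\qquad 2^{-i}i^{-2}n^{2/N}\ge k+i\log n .$$

Make the block so long that its common value is at most $\min(\lambda_N,\,n^{-2/N},\,ph^2/4)$.

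Whatever the later blocks are, $\sum_{j>N}Y_j^2$ has variance at most $ph^2/2$. It therefore differs from its mean $r$ by $h$ or more with probability at most $p/2$. Hence $G(r-h)<p$ and $G(r+2h)\ge4p$. By (3), $3\tau h\ge1$, that is, $\tau\ge n^{1/N}$. With $\rho_n=1/i$, the $i$-th block alone gives

$$D(\rho_n^2\tau^2)\ge2^{-i}i^{-2}n^{2/N}\ge k+iL .$$

Now (B) completes the proof of Theorem 2.

*Moving the center of a sphere.* Both (A) and (B) rest on the estimates (11) and (12) below, for which we need two known inequalities.

The first is due to Hargé (2004). If $\xi$ is a centered Gaussian vector in $\mathbb R^N$, and $\xi'$ has a log-concave density with respect to the law of $\xi$, then $\mathbf E\varphi(\xi'-\mathbf E\xi')\le \mathbf E\varphi(\xi)$ for convex $\varphi$. Let $Y_S$ have law $\gamma(\cdot\mid S)$, where $S$ is a sphere of positive radius. Then, for continuous convex $\varphi\ge0$ on $H$,

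$$\mathbf E\varphi(Y_S-\mathbf EY_S)\le \mathbf E\varphi(Y). \tag{9}$$

Indeed, by log-concavity of Gaussian measures, Hargé's inequality applies to the projections on the first $N$ coordinates. One then uses Jensen's inequality on the right and Fatou's lemma on the left.

The second is Gaussian concentration (see Boucheron, Lugosi and Massart (2013), Chapter 5). If $Z$ is bounded, $|z|_*\le\sigma$ on $Z$, and $h_Z(y)=\sup_{z\in Z}\langle z,y\rangle$, then

$$\mathbf Ee^{\beta h_Z(Y)}\le\exp\{\beta \mathbf Eh_Z(Y)+\beta^2\sigma^2/2\}\quad(\beta>0). \tag{10}$$

Fix $K\ge1$, and let $\kappa>0$ be sufficiently small in terms of $K$ alone. Put

$$\delta=\kappa/\tau,\qquad\sigma=\kappa^{5/4}/\tau .$$

For any center $x^\circ$, let $Q(y)=\|y-x^\circ\|^2$. Let $A=\{Q\le s\}$ satisfy $p/K\le\gamma(A)\le Kp$, and let $m=\mathbf EY_A$. Define

$$A_z=\{y:Q(y)-2\langle z,y-m\rangle\le s\},\qquad I=\{|Q-s|\le\delta\},$$

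$$T_z=\{y:2\langle z,y-m\rangle\ge\max(\delta,Q(y)-s)\}.$$

When nonempty, $A_z$ is a sphere centered at $x^\circ+z$. From the definitions,

$$A_z\triangle A\subseteq I\cup T_z\cup T_{-z}.$$

We claim that, with $C$ depending only on $K$,

$$\gamma(I)\le C\kappa p,\qquad\gamma(A_z\triangle A)\le C\kappa p\quad\text{if }|z|_*\le\sigma . \tag{11}$$

We also claim that for $Z=\{z:\|z\|\le\rho,\ |z|_*\le\sigma\}$ and every integer $\ell\ge D(\rho^2/\sigma^2)$,

$$\gamma^{\otimes\ell}\{(y^1,\dots,y^\ell):\ y^1,\dots,y^\ell\in T_z\text{ for some }z\in Z\}\le(\kappa^2p)^\ell . \tag{12}$$

The bound on $\gamma(I)$ follows from (5). For the rest, it suffices to prove the inequality in (12) for any weakly compact $Z$ such that $|z|_*\le\sigma$ on $Z$ and

$$\mathbf Eh_Z(Y)\le\sigma\sqrt{2\ell}. \tag{13}$$

A single point satisfies (13) with $\ell=1$, which gives (11). The set $Z$ in (12) satisfies (13) as well. On it, $\sum_j z_j^2\max(\rho^{-2},\lambda_j\sigma^{-2})\le2$, so the Cauchy–Schwarz inequality gives

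$$\mathbf Eh_Z(Y)^2\le2\sum_j\min(\rho^2\lambda_j,\sigma^2)=2\sigma^2D(\rho^2/\sigma^2).$$

For $r=1,2,\dots$ let $A^r=\{Q\le s+(r+1)\delta\}$ and $m^r=\mathbf EY_{A^r}$. By (5),

$$\gamma(A^r)\le(K+2)pe^{(r+1)\kappa}.$$

If $|z|_*\le\sigma$, then Jensen's inequality, the inclusion $A\subseteq A^r$ and (9) give

$$e^{\pm\langle z,m-m^r\rangle/\sigma}\le \mathbf Ee^{\pm\langle z,Y_A-m^r\rangle/\sigma}\le e^{1/2}\gamma(A^r)/\gamma(A).$$

Therefore $|\langle z,m-m^r\rangle|\le Cr\sigma\le r\delta/4$.

Give each $y$ the index $r=\max(1,\lfloor(Q(y)-s)/\delta\rfloor)$, so that $y\in A^r$. If $y\in T_z$, then $\langle z,y-m\rangle\ge r\delta/2$, and hence $\langle z,y-m^r\rangle\ge r\delta/4$. Fix indices $r_1,\dots,r_\ell$, with sum $t\ge\ell$. The part of the set in (12) having these indices has measure at most

$$\prod_i\gamma(A^{r_i})\cdot P\Big\{h_Z\Big(\sum_i(Y_{A^{r_i}}-m^{r_i})\Big)\ge t\delta/4\Big\},$$

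where the summands are independent. Apply (9) to the convex function $e^{\beta h_Z}$, one summand at a time. This replaces the sum by $\sqrt\ell\,Y$. By Markov's inequality, (10) and (13), the probability is at most

$$\exp\{-\beta t\delta/4+\sqrt2\,\beta\sigma\ell+\beta^2\sigma^2\ell/2\}.$$

Take $\beta=\delta/(8\sigma^2)$. Since $\sqrt2\sigma\le\delta/8$ and $\ell\le t$, the bound is at most $\exp\{-t/(128\sqrt\kappa)\}$. Summing over the indices, the left side of (12) is at most

$$\Big[(K+2)p\sum_{r\ge1}\exp\{(r+1)\kappa-r/(128\sqrt\kappa)\}\Big]^\ell\le(\kappa^2p)^\ell$$

for small $\kappa$. This proves (11) and (12).

*The bias.* Let $(E,f)$ be admissible. We show that for some $F<\infty$ the set $U=\{f\le F\}$ contains all spheres of sufficiently small measure centered in $E$. We also show that

$$\mu(S)/\gamma(S)-f(x)\to0\quad\text{as }\gamma(S)\to0, \tag{14}$$

uniformly over spheres $S$ with center $x\in E$.

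If $E$ is compact, then $\inf_{x\in E}G_x(s)>0$ for every $s>0$. The radii thus tend to $0$ uniformly, and both claims follow from continuity of $f$.

If $E$ is bounded, choose $s^*$ with $G_x(s^*)\ge1/2$ for all $x\in E$. The spheres in question lie in one fixed sphere, which is compact and metrizable in the weak topology. There $f$ is bounded and uniformly weakly continuous. It is therefore enough to show, for fixed $j$ and $t>0$, that

$$\gamma(S\cap\{|y_j-x_j|>2t\})=o(v)$$

uniformly in $x\in E$, where $S=\{\|y-x\|^2\le s\}$ and $v=\gamma(S)$.

Let $\Gamma$ be the distribution function of $\sum_{i\ne j}(Y_i-x_i)^2$. It is log-concave, and $\Gamma(s^*)\ge1/2$. Since $v\ge P\{|Y_j-x_j|\le t\}\,\Gamma(s-t^2)$, we have $\Gamma(s-t^2)\le Cv$. The measure to be bounded is at most $\Gamma(s-4t^2)$. This vanishes if $s\le4t^2$. Otherwise, concavity of $\log\Gamma$ at the points $s-4t^2<s-t^2<s^*$ gives, for small $v$,

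$$\Gamma(s-4t^2)\le Cv\,(2Cv)^{3t^2/s^*}=o(v).$$

*Proof of (A).* Since $\tau\to\infty$, the hypothesis and (6) give $L\le\alpha k$ eventually, for every $\alpha>0$. As $\log n=L+\log k$, it follows that $k/\log n\to\infty$.

Fix $c>0$, put $K=\max(c,1/c)$, and take $\kappa$ small, with $\sigma$ as above. A set of diameter at most $\rho$ can be divided into at most $\exp\{C_0\Lambda(\rho^2/\sigma^2)\}$ cells of $|\cdot|_*$-diameter at most $\sigma$, where $C_0$ is absolute. To see this, put $a_j=\rho\sqrt{\lambda_j}$. The coordinates with $a_j\le\sigma/2$ contribute at most $\sigma^2/4$ to a squared distance. In the remaining coordinates, the vectors $(\sqrt{\lambda_j}x_j)$ lie in an ellipsoid with semiaxes $a_j$. Comparison of volumes shows that a maximal $\sigma/4$-separated subset of this ellipsoid has at most $\prod(10a_j/\sigma)$ points. Finally, $\log(10u)\le C_0\log(1+u^2)$ for $u>1/2$.

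Let $\alpha\le\kappa^{5/2}$ be small, and take $\rho$ from the hypothesis. Then $E$ is divided into $O(e^{C_0\alpha k})$ cells, and $\ell=\lceil\kappa k\rceil$ is at least $D(\rho^2/\sigma^2)$. In each cell choose a point $x^\circ$, and let $A$ be the sphere about it with $\gamma(A)=cp$. Every point of the cell is $x^\circ+z$ with $z$ in the set $Z$ of (12).

By Bernstein's inequality, there is $b\in(0,\kappa]$, depending only on $c$, $F$ and $\kappa$, such that

$$|\mu_n(A)-\mu(A)|\le\kappa p,\qquad|\mu_n(I\cap U)-\mu(I\cap U)|\le\kappa p,$$

except with probability $4e^{-bk}$. By (12), the probability that some $T_z\cap U$, $z\in Z$, contains $\ell$ observations is at most

$$\binom n\ell(F\kappa^2p)^\ell\le(eF\kappa)^\ell\le e^{-bk}.$$

Choose $\alpha$ with $C_0\alpha\le b/2$. These probabilities, added over all cells, are then $O(e^{-bk/2})$, which is summable in $n$.

For large $n$, both $A$ and $A_z$ lie in $U$ whenever $x^\circ+z$ is in the cell. Off the exceptional events we therefore have $\mu_n(A_z\triangle A)\le C\kappa p$. Using (11), (14) and the Borel–Cantelli lemma, we conclude that w.p.1, for all large $n$, every $x\in E$ is the center of a sphere $S=A_z$ with

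$$|\gamma(S)-cp|\le C\kappa p,\qquad|\mu_n(S)-cf(x)p|\le C\kappa p .$$

Here $C$ depends only on $c$ and $F$.

Given $\epsilon>0$, take $\kappa$ small. If $f(x)\ge1/c+\epsilon$, then $S$ contains at least $k$ observations, so $f_n(x)\ge p/\gamma(S)\ge1/c-\epsilon$. If $f(x)\le1/c-\epsilon$, then $S$ contains fewer than $k$, so $f_n(x)\le1/c+\epsilon$. Letting $1/c$ run through the positive multiples of $\epsilon$ up to $F+2\epsilon$, we get $\sup_E|f_n-f|\le3\epsilon$ eventually, w.p.1. This proves (A).

*Proof of (B).* All limits are along the subsequence. Choose $x^\circ$ with finitely many nonzero coordinates and $f^\circ=f(x^\circ)>0$. Suppose first that $k$ is constant along a further subsequence. The $\mu$-measure of the sphere defining $V_k(x^\circ)$ is a $k$-th uniform order statistic, so $nf^\circ V_k(x^\circ)$ has a limiting gamma law. Then (2) fails already at $x^\circ$. We may thus assume $k\to\infty$.

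Fix a small $\epsilon>0$. The constants $C$ below do not depend on $\epsilon$, although how large $n$ must be does. With $Q(y)=\|y-x^\circ\|^2$, define $A=\{Q\le s\}$ and $A^+=\{Q\le s+\theta\}$ by

$$\mu(A)=(1-\epsilon)p,\qquad\mu(A^+)=(1+\epsilon)p,$$

and let $R=A^+\setminus A$. The radii tend to $0$, so $\gamma(A)\sim(1-\epsilon)p/f^\circ$ and $\gamma(R)\sim2\epsilon p/f^\circ$.

Translation by $x^\circ$ affects finitely many coordinates and multiplies $\gamma$ by a continuous positive density. Hence $\mu\{Q\le u\}\sim b^\circ G(u)$ as $u\to0$, for a constant $b^\circ>0$. So $G(s)\ge p/C$ and $G(s+\theta)-G(s)\le C\epsilon p$. The second inequality in (4) now gives

$$\theta\le C\epsilon/\tau. \tag{15}$$

Put

$$J=\{j:\tau\lambda_j\le\epsilon^2\},\qquad w_j=\min(1,\rho_n^2\tau^2\lambda_j),\qquad W=\sum_{j\in J}w_j .$$

By (7), $W\sim D_n$, so $W\to\infty$ and $k\le CW$. Also $\min J\to\infty$. Thus $A$, $A^+$ and $R$ are eventually invariant under a change of sign of any coordinate in $J$. Define

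$$\xi_j(y)=y_j/\sqrt{\lambda_j},\qquad\Phi(y,y')=\sum_{j\in J}w_j\xi_j(y)\xi_j(y').$$

Under $\gamma(\cdot\mid A^+)$ the coordinates in $J$ have mean zero. So (9) gives, for $j\in J$,

$$\mathbf E[\xi_j^8\mid A^+]\le105,\qquad \mathbf E[\Phi(Y,Y)^2\mid A^+]\le W^2+2W .$$

Under $\gamma$, the variable $Q-\lambda_j\xi_j^2$ is independent of $\xi_j$ and is at most $Q$. By (5), therefore,

$$\mathbf E[\xi_j^2;A^+]\ge \mathbf E\big[\xi_j^2\,G_{x^\circ}(s+\theta-\lambda_j\xi_j^2)\big]\ge\gamma(A^+)-C\tau\lambda_jp\ge(1-C\epsilon^2)\gamma(A^+).$$

It follows that $\mathbf E[(\Phi(Y,Y)-W)^2\mid A^+]\le2W+C\epsilon^2W^2$. Since $\gamma(A^+)/\gamma(R)\le1/\epsilon$, Chebyshev's and Hölder's inequalities give

$$P\{\Phi(Y,Y)<W/2\mid R\}\le C\epsilon,\qquad \mathbf E[\xi_j^2\mid R]\le C\epsilon^{-1/4}\quad(j\in J). \tag{16}$$

For large $n$ the measure $\nu=0.9f^\circ\gamma(\cdot\cap R)$ is at most $\mu$. Mark each $X_i$ independently with probability $(d\nu/d\mu)(X_i)$. With probability tending to $1$, the number $N$ of marked observations lies between $1.7\epsilon k$ and $2\epsilon k$. Condition on a set of marked indices of such a size. The marked observations $X_1',\dots,X_N'$ then have law $\gamma(\cdot\mid R)$, the others have law $(\mu-\nu)/(1-\nu(H))$, and all are independent.

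We move the center by the random vector $z$ with coordinates

$$z_j=\frac{2\theta w_j}{W\sqrt{\lambda_j}}\sum_{i=1}^N\xi_j(X_i')\quad(j\in J),\qquad z_j=0\quad(j\notin J).$$

Use the sign symmetry, (15), (16), and the bounds $N\le C\epsilon W$, $w_j\le1$ and $w_j/\lambda_j\le\rho_n^2\tau^2$. They give

$$\mathbf E|z|_*^2\le C\epsilon^{11/4}/\tau^2,\qquad \mathbf E\|z\|^2\le C\epsilon^{11/4}\rho_n^2 .$$

Take $\kappa=\epsilon^{26/25}$, so that $\kappa^{5/2}=\epsilon^{13/5}$. Except with probability $C\epsilon^{3/20}$, we have $\|z\|\le\rho_n$ and $|z|_*\le\kappa^{5/4}/\tau$. In that case (11), with $K$ depending only on $f^\circ$, gives $\gamma(A_z\triangle A)\le C\epsilon^{26/25}p$. As $f\le2f^\circ$ on $A$, for small $\epsilon$ this implies

$$\gamma(A_z)\le(1-\epsilon/2)p/f^\circ,\qquad\mu(A\cap A_z)\ge(1-1.1\epsilon)p. \tag{17}$$

We now count the observations in $A_z$. The unmarked ones are independent of $z$, and $\nu(A)=0$. Given a $z$ satisfying (17), Chebyshev's inequality shows that at least $(1-1.2\epsilon)k$ of them lie in $A\cap A_z$, with probability tending to $1$ uniformly in $z$.

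For a marked observation, sign symmetry and (16) give

$$\mathbf E\Big(\sum_{i'\ne i}\Phi(X_i',X_{i'}')\Big)^2=(N-1)\sum_{j\in J}w_j^2\big(\mathbf E[\xi_j^2\mid R]\big)^2\le C\epsilon^{1/2}W^2 .$$

Together with the first part of (16), this shows that $\sum_{i'=1}^N\Phi(X_i',X_{i'}')\ge W/4$ except with probability $C\epsilon^{1/2}$. The vector $m=\mathbf EY_A$ has zero coordinates in $J$, so in that case

$$2\langle z,X_i'-m\rangle=\frac{4\theta}W\sum_{i'=1}^N\Phi(X_i',X_{i'}')\ge\theta .$$

Since $Q(X_i')\le s+\theta$, this puts $X_i'$ in $A_z$. By Markov's inequality, at least $1.5\epsilon k$ marked observations lie in $A_z$, except with probability $C\epsilon^{1/2}$.

Fix $\epsilon$ small enough. Then for large $n$, with probability greater than $3/4$, we have $\|z\|\le\rho_n$, (17) holds, and $A_z$ contains more than $k$ observations. On this event

$$f_n(x^\circ+z)\ge p/\gamma(A_z)\ge(1+\epsilon/2)f^\circ .$$

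Let $E_n=\{x^\circ+z:\|z\|\le\rho_n,\ z_j=0\text{ for }j\notin J\}$. In both cases of (B), $\sup_{E_n}|f-f^\circ|\to0$. When $\rho_n=1$, this is because $\min J\to\infty$ forces points of $E_n$ to converge weakly to $x^\circ$. Hence, for large $n$,

$$P\{\sup_{E_n}(f_n-f)>\epsilon f^\circ/4\}>3/4 .$$

This settles the bounded case. If $\rho_n\to0$, continuity and separability allow us to replace $E_n$ by a finite nonrandom subset while keeping the probability above $1/2$. The union of these finite sets with $\{x^\circ\}$ is a convergent sequence together with its limit. This proves (B).

*Proof of Theorem 3.* Choose $r_n$ with $\gamma\{\|y\|_\infty\le r_n\}=\sqrt p$, so that $r_n\to0$. The number of observations in this sphere is binomial with mean $\sqrt{nk}$. For large $n$ it is at least $k$, except with probability $e^{-\sqrt n/8}$.

By Fatou's lemma and Blumenthal's zero-one law, w.p.1 there are infinitely many times of the form $1/j$ at which all $n$ paths are positive. Call them $t_1>t_2>\cdots$. Given $N$, take a continuous $x$ with $0\le x\le r_n$ which equals $r_n$ at $t_1,\dots,t_N$ and vanishes wherever some path is nonpositive. Every observation of norm at most $r_n$ is within distance $r_n$ of $x$. When there are at least $k$ of these,

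$$V_k(x)\le\gamma\{y:y(t_1)\ge0,\dots,y(t_N)\ge0\}.$$

For a fixed sequence $t_i\downarrow0$, the right side tends to $0$ as $N\to\infty$, again by the zero-one law. So the supremum of $f_n$ over $\{\|x\|_\infty\le r_n\}$ is infinite, except with probability $e^{-\sqrt n/8}$.

The distance to the $k$-th neighbor is continuous and spheres are closed, so $f_n$ is lower semicontinuous. Thus there is a finite nonrandom set $E_n\subseteq\{\|x\|_\infty\le r_n\}$ with

$$P\{\max_{E_n}f_n\le n\}\le e^{-\sqrt n/8}+n^{-2}.$$

The set $E=\{0\}\cup\bigcup_nE_n$ is compact, and the Borel–Cantelli lemma proves the theorem.

*The whole of $H$.* We verify that $\sup_Hf_n=\infty$ w.p.1, as stated in the Introduction. Let $z$ have coordinates $N^{-1}\lambda_j^{-1/2}\sum_{i\le k}\xi_j(X_i)$ for $j\le N$, and $0$ otherwise. Since $\mu\ll\gamma$, the law of large numbers gives, w.p.1 as $N\to\infty$, that $|z|_*\to0$ and $\langle z,X_i\rangle\to1$ for $i\le k$. For large $N$ and then large $\beta$, the smallest sphere about $\beta z$ containing $X_1,\dots,X_k$ lies in $\{y:\langle z,y\rangle\ge1/2\}$. This half-space has measure at most $4|z|_*^2$, which tends to $0$.

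As for measurability, $f_n$ and $f$ are continuous on $H$, so the suprema in (2) may be taken over countable dense subsets. Lower semicontinuity does the same in Theorem 3. The set in (12) is closed because $Z$ is weakly compact.

## REFERENCES

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252.

Boucheron, S., G. Lugosi, and P. Massart. (2013). *Concentration Inequalities.* Oxford University Press.

Bouka, S. (2026). Spatial functional $k$-nearest-neighbour regression under polynomial dependence. arXiv:2610.02921.

Dabo-Niang, S. (2004). Kernel density estimator in an infinite-dimensional space with a rate of convergence in the case of diffusion process. *Appl. Math. Lett.* 17, 381–386.

Dasgupta, S., and S. Kpotufe. (2014). Optimal rates for $k$-NN density and mode estimation. *Advances in Neural Information Processing Systems* 27.

Devroye, L.P., and T.J. Wagner. (1977). The strong uniform consistency of nearest neighbor density estimates. *Ann. Statist.* 5, 536–540.

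Ferraty, F., A. Laksaci, A. Tadj, and P. Vieu. (2010). Rate of uniform consistency for nonparametric estimates with functional variables. *J. Statist. Plann. Inference* 140, 335–352.

Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* 130, 415–440.

Kudraszow, N.L., and P. Vieu. (2013). Uniform consistency of $k$NN regressors for functional variables. *Statist. Probab. Lett.* 83, 1863–1870.

Kuelbs, J., T. Kurtz, and J. Zinn. (2013). A CLT for empirical processes involving time-dependent data. *Ann. Probab.* 41, 785–816.

Loftsgaarden, D.O., and C.P. Quesenberry. (1965). A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.* 36, 1049–1051.

Mendelson, S. (2002). Geometric parameters of kernel machines. *Proc. 15th Conference on Computational Learning Theory*, 29–43.

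Moore, D.S., and E.G. Henrichon. (1969). Uniform consistency of some estimates of a density function. *Ann. Math. Statist.* 40, 1499–1502.

Topsøe, F., R.M. Dudley, and J. Hoffmann-Jørgensen. (1976). Two examples concerning uniform convergence of measures w.r.t. balls in Banach spaces. *Lecture Notes in Math.* 566, 141–146.
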